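# A TAUBERIAN THEOREM FOR INTERIOR PROXIMAL METHODS FOR MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a necessary and sufficient condition for convergence of interior proximal methods on solvable variational inequalities in $\mathbb R^n$ with an arbitrary maximal monotone operator. We admit every proximal pair in the sense of Burachik and Dutta [*SIAM J. Optim.*, 20 (2010), pp. 2653–2678], their relative errors, and all nonsummable stepsizes. The constraint set is assumed locally polyhedral, which is automatic for essentially smooth Bregman functions. With time measured by the sum of the stepsizes, the upper fraction of time spent in long stalls is either zero or one. It is one exactly when the iterates converge to a solution. Hence iterates that do not converge to a solution travel at positive mean speed. For $n\ge2$, nonincreasing stepsizes $\lambda_k$, and Bregman kernels that are strongly convex on bounded sets, such as the entropy, the Brézis–Lions condition $\sum\lambda_k^2=\infty$ is therefore necessary and sufficient for convergence on all solvable problems. The theorem also applies to Bregman flows and to a backtracking extragradient method for continuous monotone maps.

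**Key words.** maximal monotone operators, variational inequalities, proximal distances, Bregman distances, Tauberian theorems, vanishing stepsizes, enlargements

**AMS subject classifications.** 47H05, 65K10, 90C25, 90C33

## 1. Introduction.

Throughout, $C\subset\mathbb R^n$ is closed and convex, and $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is a maximal monotone operator whose domain meets $\operatorname{int}C$. The operator $\hat T:=T+N_C$, where $N_C$ is the normal cone map, is then maximal monotone [21]. Its zeros form the solution set $S$ of the variational inequality
$$
x^*\in C,\qquad w^*\in T(x^*),\qquad \langle w^*,y-x^*\rangle\ge0\quad\forall y\in C. \tag{1.1}
$$
Interior proximal methods approach (1.1) through exact or approximate solutions of
$$
0\in\lambda_kT(x^k)+\nabla_1d(x^k,x^{k-1}),\qquad x^k\in\operatorname{int}C, \tag{1.2}
$$
where $d$ is a generalized distance. The model case is the Bregman distance of the entropy $\sum_ix_i\log x_i$ on $C=\mathbb R^n_+$.

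For the quadratic distance, two classical results explain when convergence occurs. The first is Tauberian: an orbit of a nonexpansive map with a fixed point in a Hilbert space converges weakly if and only if its successive differences tend weakly to zero (Bruck [4]; see [18] for related results on flows). The second, due to Brézis and Lions [3], says that the proximal point method converges weakly on solvable problems as soon as $\sum\lambda_k^2=\infty$.

For the entropy there is an obstacle to both results. A coordinate that has fallen to $e^{-L}$ may need a time of order $L$ to recover. The method can therefore stay almost motionless, for as long as one likes, near a boundary point that is not a solution; see [9] for this effect in games. Slow motion does not certify approximate optimality, and it is conceivable that a trajectory drifts forever, more and more slowly, among such points.

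The literature avoids this obstacle by additional hypotheses. The Bregman theory in [6, 24] assumes that $T$ is paramonotone, which excludes general saddle point problems. The relative error result in [13] assumes an interior solution. Log-quadratic distances and double regularizations [2, 8, 22] induce a quadratic distance, so the obstacle does not arise. Langenberg [12] dispenses with paramonotonicity in a different setting, that of an auxiliary problem method with Bregman-like functions. Silva, Eckstein, and Humes [23] enlarge the steps near the boundary. Burachik and Dutta [5] formulate a relative error method for abstract proximal pairs. They prove convergence for double regularizations, and for the entropy with $\lambda_k$ divided by $\min_ix_i^{k-1}$, always with $\inf_k\lambda_k>0$. Recently Orabona [16] overcame the obstacle for optimistic multiplicative weights on smooth convex-concave problems with a small constant step.

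We prove that the slow drift just described is impossible. Call $C$ *locally polyhedral* if $C\cap[-R,R]^n$ is a polytope for every $R$. This holds automatically for essentially smooth Bregman functions (Lemma 4.2, which follows Pauwels [17]). Further convex constraints of any shape may be included in $T$. Suppose that $C$ is locally polyhedral and $S\neq\emptyset$. Consider the method of [5], without rescaling, for any proximal pair and any stepsizes with $\sum\lambda_k=\infty$. Our results are the following.

(i) The iterates converge to a solution if and only if they spend a positive upper fraction of the time in long stalls (Definition 2.4 and Theorem 5.5). In particular, either they converge to a solution or
$$
\liminf_{k\to\infty}\ \frac{\|x^1-x^0\|+\dots+\|x^k-x^{k-1}\|}{\lambda_1+\dots+\lambda_k}>0. \tag{1.3}
$$

(ii) Let $n\ge 2$, let the stepsizes be nonincreasing, and let the distance come from a Bregman kernel that is strongly convex on bounded sets. Then the method converges on all solvable problems if and only if $\sum\lambda_k^2=\infty$ (Corollary 5.6).

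(iii) The criterion in (i) also holds for Bregman flows (Corollary 5.7). It yields convergence of a backtracking extragradient method for continuous monotone maps, for strongly convex kernels with locally Lipschitz gradient (Theorem 6.1).

No paramonotonicity, local boundedness, or interior solution is assumed. When $\inf_k\lambda_k>0$, alternative (1.3) cannot occur, so the rescaling in [5] is not needed.

The usual analyses rely on the summability of the distances between consecutive iterates. That estimate weakens as the steps vanish and has no counterpart for flows. We use instead a global consequence of monotonicity, Lemma 5.2. It compares the largest multiplier that a constraint has accumulated with the mean slack of that constraint. A maximal inequality then selects stalls during which no constraint can supply the impulse needed to escape.

Section 2 contains the definitions, and section 3 describes the method. Section 4 shows that proximal sequences and Bregman flows are instances of one notion of trajectory. The Tauberian theorem and its consequences are proved in section 5, and section 6 treats the backtracking method.

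## 2. Basic definitions.

We write $D(\hat T)$ and $G(\hat T)$ for the domain and graph of $\hat T$, and $V$ for the affine hull of $D(\hat T)$. For $\varepsilon\ge0$, the enlargement $T^\varepsilon(x)$ consists of all $v$ such that $\langle u-v,y-x\rangle\ge-\varepsilon$ whenever $u\in T(y)$.

It is convenient to encode approximate values of $\hat T$ by affine functions. Let
$$
\mathcal G:=\{(x,\phi):\ x\in\mathbb R^n,\ \phi\text{ affine on }\mathbb R^n,\ \ \phi(y)\le\langle w,y-x\rangle\ \ \forall (y,w)\in G(\hat T)\}.
$$
This set is closed and convex, and membership depends on $\phi$ only through its restriction to $V$. It is the epigraph of the Fitzpatrick function [11] in other coordinates, and its convexity expresses the transportation formula of [7]. From the definitions,
$$
x\in C,\quad v\in T^\varepsilon(x)\quad\Longrightarrow\quad (x,\ \langle v,\cdot-x\rangle-\varepsilon)\in\mathcal G. \tag{2.1}
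$$

LEMMA 2.1. *Let $(x,\phi)\in\mathcal G$.*

(a) *$\phi(x)\le0$, and $\phi(z)\le0$ for all $z\in S$.*

(b) *If $\phi(x)=0$, then $\phi'(x)\le-\phi(x')$ for all $(x',\phi')\in\mathcal G$.*

*Proof.* Testing with $(y,w)=(z,0)$ gives $\phi(z)\le0$. Suppose that $\phi(x)\ge0$, and let $v$ be the gradient of $\phi$. Then $\langle w-v,y-x\rangle\ge\phi(x)\ge0$ on $G(\hat T)$, so $(x,v)\in G(\hat T)$ by maximality. Testing $(x,\phi)$ with $(x,v)$ gives $\phi(x)\le0$. Testing $(x',\phi')$ with $(x,v)$ gives $\phi'(x)\le\langle v,x-x'\rangle=-\phi(x')$. ∎

Proximal pairs were introduced by Auslender and Teboulle [1]. We need only the following properties.

DEFINITION 2.2. *Suppose that, for each $a\in\operatorname{int}C$, the function $d(\cdot,a)$ is convex and differentiable on $\operatorname{int}C$, and let $H:C\times\operatorname{int}C\to[0,\infty)$. We call $(d,H)$ a* proximal pair *if the following hold.*

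(P1) *For each $y\in C$, the sublevel sets of $H(y,\cdot)$ are bounded.*

(P2) *There is $\gamma>0$ such that, for all $a,b\in\operatorname{int}C$ and $y\in C$,*
$$\langle y-b,\nabla_1d(b,a)\rangle\le H(y,a)-H(y,b)-\gamma H(b,a).$$

(P3) *If $y^k\in\operatorname{int}C$ and $y^k\to y$, then $H(y,y^k)\to0$.*

(P4) *If $H(x^k,y^k)\to0$ and one of the two sequences is bounded, then $x^k-y^k\to0$.*

Every proximal pair in the sense of [5, Definition 2.2] qualifies. Conditions (P1)–(P3) are (H2)–(H4) there, and (P4) is [5, Lemmas 2.3 and 2.4]. Finiteness of $H(y,\cdot)$ for boundary points $y$ is automatic: (P3) gives it at some $a$ near $y$, and (P2) then gives it at every $b$.

The next definition isolates what our argument uses. Condition (F2) is modeled on Bénilan's integral solutions; see [18].

DEFINITION 2.3. *A bounded right-continuous curve $x:[0,\infty)\to C$ is a* Fejér trajectory *if there are affine functions $\phi_t$, locally integrable in $t$, and functions $f_t:C\to[0,\infty)$ with the following properties.*

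(F1) *$(x(t),\phi_t)\in\mathcal G$ for almost every $t$.*

(F2) *$f_t(y)-f_s(y)\le\int_s^t\phi_r(y)\,dr$ for all $y\in C$ and $0\le s\le t$.*

(F3) *For all $y\in C$ and all sequences $t_j\to\infty$, we have $f_{t_j}(y)\to0$ if and only if $x(t_j)\to y$.*

DEFINITION 2.4. *For a right-continuous curve $x$ and $j\ge1$, let*
$$
E_j:=\{t\ge0:\ \|x(t+r)-x(t)\|\le1/j\ \text{ for all } r\in[0,j)\}.
$$
*The* stalling density *of $x$ is*
$$
\rho:=\lim_{j\to\infty}\ \limsup_{K\to\infty}\frac{|E_j\cap[0,K]|}{K},
$$
*where $|\cdot|$ is Lebesgue measure.*

The sets $E_j$ decrease with $j$. They are measurable, because rational $r$ suffice in their definition.

LEMMA 2.5. (a) *Two curves whose difference tends to zero have the same stalling density. A convergent curve has $\rho=1$.*

(b) *Let $\ell(K)$ be the total variation of $x$ on $[0,K]$. If $\liminf_{K\to\infty}\ell(K)/K=0$, then $\rho=1$.*

*Proof.* (a) Up to a bounded set, the set $E_{3j}$ of either curve is contained in the set $E_j$ of the other. For the second assertion, compare with a constant curve.

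(b) If $t\notin E_j$, then $\ell(t+j)-\ell(t)>1/j$. For $K>j$ we have $\int_0^{K-j}(\ell(t+j)-\ell(t))\,dt\le j\,\ell(K)$. Hence $|[0,K]\setminus E_j|\le j+j^2\ell(K)$, and each $E_j$ has upper density one. ∎

## 3. Inexact proximal point method.

Fix a proximal pair $(d,H)$, constants $c_1>0$ and $\sigma\in[0,1)$, stepsizes $\lambda_k>0$, and $x^0\in\operatorname{int}C$. The following is the scheme of [5, Definition 3.1], with no lower bound on $\lambda_k$.

DEFINITION 3.1. *A sequence $\{x^k\}\subset\operatorname{int}C$ is an* inexact proximal sequence *if, for each $k\ge1$, there are $\tilde x^k\in\operatorname{int}C$, $\varepsilon_k\ge0$, and $\tilde v^k\in T^{\varepsilon_k}(\tilde x^k)$ such that*
$$\nabla_1d(x^k,x^{k-1})=-\lambda_k\tilde v^k, \tag{3.1}$$
$$H(\tilde x^k,x^k)\le c_1H(x^k,x^{k-1}), \tag{E1}$$
$$\lambda_k\big(\varepsilon_k+\langle\tilde v^k,\tilde x^k-x^k\rangle\big)\le\sigma\gamma H(x^k,x^{k-1}). \tag{E2}$$

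The exact method (1.2) corresponds to $\tilde x^k=x^k$ and $\varepsilon_k=0$. The rescaled entropic scheme of [5, Definition 3.2] corresponds to a particular choice of stepsizes. We put $\Lambda_0:=0$ and
$$
\Lambda_k:=\sum_{l=1}^k\lambda_l,\qquad \ell_k:=\sum_{l=1}^k\|x^l-x^{l-1}\|.
$$
When $\Lambda_k\to\infty$, the *stalling density of the sequence* is that of the curve equal to $x^{k-1}$ on $[\Lambda_{k-1},\Lambda_k)$. This curve has variation $\ell_k$ on $[0,\Lambda_k]$.

The next estimate is essentially [5, Proposition 5.1 and Corollary 5.3]. We need it at all points of $C$.

PROPOSITION 3.2. *Let $S\ne\emptyset$, let $\{x^k\}$ be an inexact proximal sequence, and put $\phi^k:=\langle\tilde v^k,\cdot-\tilde x^k\rangle-\varepsilon_k$. Then $(\tilde x^k,\phi^k)\in\mathcal G$ and*
$$
H(y,x^k)\le H(y,x^{k-1})+\lambda_k\phi^k(y)-(1-\sigma)\gamma H(x^k,x^{k-1})\qquad\forall y\in C. \tag{3.2}
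$$
*Moreover, $\{x^k\}$ is bounded, $\sum_kH(x^k,x^{k-1})<\infty$, $x^k-x^{k-1}\to0$, and $\tilde x^k-x^k\to0$.*

*Proof.* The first assertion is (2.1). By (P2) and (3.1),
$$H(y,x^k)\le H(y,x^{k-1})+\lambda_k\langle\tilde v^k,y-x^k\rangle-\gamma H(x^k,x^{k-1}).$$
Since $\langle\tilde v^k,y-x^k\rangle=\phi^k(y)+\varepsilon_k+\langle\tilde v^k,\tilde x^k-x^k\rangle$, condition (E2) gives (3.2). For $y\in S$ we have $\phi^k(y)\le0$. Summability follows, and so does boundedness, by (P1). The two limits follow from (E1) and (P4). ∎

## 4. Examples of Fejér trajectories.

**4.1. Proximal sequences.** The following proposition applies, in particular, to the sequences of Proposition 3.2 when $\Lambda_k\to\infty$.

PROPOSITION 4.1. *Let $H$ satisfy* (P3) *and* (P4)*, and let $\Lambda_k\to\infty$. Let $\{x^k\}\subset\operatorname{int}C$ be bounded, and let $\tilde x^k\in C$ and $(\tilde x^k,\phi^k)\in\mathcal G$. Suppose that $x^k-x^{k-1}\to0$, $\tilde x^k-x^k\to0$, and*
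$$H(y,x^k)\le H(y,x^{k-1})+\lambda_k\phi^k(y)\qquad\forall y\in C.$$
*Then the curve equal to $\tilde x^k$ on $[\Lambda_{k-1},\Lambda_k)$ is a Fejér trajectory, and it has the same stalling density as $\{x^k\}$.*

*Proof.* For $t=\Lambda_{k-1}+\theta\lambda_k$ with $0\le\theta<1$, put $\phi_t:=\phi^k$ and
$$f_t(y):=(1-\theta)H(y,x^{k-1})+\theta H(y,x^k).$$
Conditions (F1) and (F2) are immediate. Let $t_j\to\infty$, with corresponding indices $k_j$. If $\tilde x^{k_j}\to y$, then $x^{k_j-1}\to y$ and $x^{k_j}\to y$, so $f_{t_j}(y)\to0$ by (P3). Conversely, one of the points $x^{k_j-1},x^{k_j}$, say $u^j$, satisfies $H(y,u^j)\le f_{t_j}(y)$. If $f_{t_j}(y)\to0$, then $u^j\to y$ by (P4), and hence $\tilde x^{k_j}\to y$. This proves (F3). The last assertion is Lemma 2.5(a). ∎

**4.2. Bregman distances and flows.** By a *Bregman kernel* we mean an essentially smooth convex function $h$ with domain $C$, continuous and strictly convex on $C$, such that
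$$D_h(y,x):=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$$
satisfies (P1) and (P3). These are the classical essentially smooth Bregman functions. The pair $(D_h,D_h)$ is proximal: (P2) holds with equality and $\gamma=1$, and (P4) is due to Solodov and Svaiter [24]; see [5, Remark 4.1 and Lemma 2.4].

For compact $C$ the next lemma is a theorem of Pauwels [17], whose argument we adapt.

LEMMA 4.2. *If $C$ carries a Bregman kernel, then $C$ is locally polyhedral.*

*Proof.* Fix $y\in C$. By (P3), there is $r>0$ such that $D_h(y,x)\le1$ for all $x\in\operatorname{int}C$ with $\|x-y\|<2r$. We claim that $2x-y\in C$ whenever $x\in C$ and $\|x-y\|<r$. Since $C$ is closed, it suffices to treat $x\in\operatorname{int}C$.

If the claim fails, then $x_t:=y+t(x-y)$ reaches the boundary of $C$ at some $t_*\in(1,2)$. Put $g(t):=h(x_t)$. Essential smoothness gives $g'(t)\to+\infty$ as $t\uparrow t_*$ [20, Lemma 26.2]. For $1\le t<t_*$, convexity gives
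$$1\ge D_h(y,x_t)=g(0)-g(t)+tg'(t)\ge g(0)-g(1)+g'(t),$$
a contradiction.

A box has the same reflection property near each of its points, and hence so does $Q:=C\cap[-R,R]^n$. Thus no point of $Q$ is an accumulation point of extreme points of $Q$. Since $Q$ is compact, it has finitely many extreme points. ∎

A *Bregman flow* is a curve $x:[0,\infty)\to\operatorname{int}C$ such that $p(t):=\nabla h(x(t))$ is locally absolutely continuous and
$$v(t):=-\dot p(t)\in T(x(t))\quad\text{for almost every }t. \tag{4.1}$$

PROPOSITION 4.3. *If $h$ is a Bregman kernel and $S\neq\emptyset$, then every Bregman flow is a Fejér trajectory.*

*Proof.* By [20, Theorem 26.5], $p(t)$ lies in the interior of $\operatorname{dom}h^*$, where $h^*$ is continuously differentiable, and $x(t)=\nabla h^*(p(t))$. So $x$ is continuous. The function
$$f_t(y):=D_h(y,x(t))=h(y)+h^*(p(t))-\langle p(t),y\rangle$$
is locally absolutely continuous in $t$, with derivative $\phi_t(y):=\langle v(t),y-x(t)\rangle$. This gives (F2), and (F1) follows from (2.1). For $z\in S$ the function $f_t(z)$ is nonincreasing, so $x$ is bounded by (P1). Finally, (F3) follows from (P3) and (P4). ∎

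**4.3. A slow trajectory on a curved set.** The following example shows that local polyhedrality cannot be omitted from Theorem 5.4 below. In $\mathbb C^2\times\mathbb R^2=\mathbb R^6$, let
$$
C:=\{y:\ |y_2|\le y_3,\ y_4^2\le4y_3\},\qquad T(y):=(-y_2,\ y_1,\ y_4,\ -y_3).
$$
The operator $T$ is linear and skew. With $r:=1+t$ and $u(t):=\exp(3\mathrm{i}r^{1/3})$, define
$$x(t):=(u(t),\ \dot u(t),\ r^{-2/3},\ 2r^{-1/3})\in C,\qquad \phi_t:=\langle Tx(t),\cdot\rangle .$$
Then (F1) holds. Integration by parts shows that $U(t):=\int_0^tu$ satisfies $|U(t)|\le2r^{2/3}$. Hence, for $y\in C$ and a constant $c(y)$,
$$
\begin{aligned}
A_t(y):=\int_0^t\phi_s(y)\,ds&=c(y)-\langle u(t),y_1\rangle+\langle U(t),y_2\rangle+3r^{2/3}y_3-3r^{1/3}y_4\\
&\ge c(y)-|y_1|+r^{2/3}y_3-6r^{1/3}\sqrt{y_3}\ \ge\ c(y)-|y_1|-9 .
\end{aligned}
$$
The accumulation points of $x$ form the circle $\Omega:=\{(y_1,0,0,0):|y_1|=1\}$. Put $f_t(y):=\frac12|u(t)-y_1|^2$ for $y\in\Omega$, and $f_t(y):=1+A_t(y)-\inf_sA_s(y)$ for $y\in C\setminus\Omega$. Then (F2) and (F3) hold. Since $\dot x(t)\to0$, we have $\rho=1$, and yet $x$ does not converge.

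## 5. Convergence analysis.

Until the end of the proof of Theorem 5.4, $C$ is locally polyhedral and $x$ is a Fejér trajectory. Put $A_t:=\int_0^t\phi_r\,dr$. By (F2),
$$A_t(y)\ge-f_0(y)\qquad\forall y\in C,\ t\ge0. \tag{5.1}$$
Since $\mathcal G$ is closed and convex, it contains all time averages of the pairs $(x(t),\phi_t)$.

Choose finitely many pairs $(y^l,w^l)\in G(\hat T)$ such that the points $y^l$ affinely span $V$. Then $|\phi|_V:=\sum_l|\phi(y^l)|$ is a norm on the affine functions on $V$. Part (a) of the next lemma is the standard ergodic argument; see, e.g., [15, 18].

LEMMA 5.1. (a) *Every accumulation point of $K^{-1}\int_0^Kx(t)\,dt$, as $K\to\infty$, belongs to $S$.*

(b) *For $z\in S$, the function $t\mapsto A_t(z)$ is nonincreasing and has a finite limit $A_\infty(z)$.*

(c) *There is $N>0$ such that $\int_0^K|\phi_t|_V\,dt\le NK$ for all $K\ge1$.*

*Proof.* For $(y,w)\in G(\hat T)$, conditions (F1) and (5.1) give
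$$\Big\langle w,\ y-\frac1K\int_0^Kx(t)\,dt\Big\rangle\ge-\frac{f_0(y)}K .$$
Part (a) follows by maximality. Part (b) follows from Lemma 2.1(a) and (5.1).

For (c), choose $\beta\ge0$ such that $\langle w^l,y^l-x(t)\rangle\le\beta$ for all $l$ and $t$. For almost every $t$ we have $\phi_t(y^l)\le\beta$, and so $|\phi_t(y^l)|\le2\beta-\phi_t(y^l)$. By (5.1), $\int_0^K|\phi_t(y^l)|\,dt\le2\beta K+f_0(y^l)$. ∎

We now attach multipliers to the constraints. Choose $R$ so large that the polytope $Q:=C\cap[-R,R]^n$ has nonempty interior and contains the trajectory. Write
$$Q=\{y:\ a_i(y)\ge0,\ i=1,\dots,p\},$$
where the $a_i$ are nonzero affine functions and $a_1\equiv1$. Let $B$ be the maximum of $f_0$ over the vertices of $Q$. By (5.1), the affine function $A_t+B$ is nonnegative on $Q$. By the affine Farkas lemma [20, Theorem 22.3], we can fix for each $t$ a representation
$$A_t+B=\sum_{i=1}^p\mu_i(t)\,a_i,\qquad\mu_i(t)\ge0. \tag{5.2}$$
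No regularity of $\mu_i$ in $t$ will be needed. Evaluating (5.2) at an interior point of $Q$ shows that
$$M_i(K):=\sup_{0\le t\le K}\mu_i(t)$$
is finite. Let
$$I:=\{i:\ M_i(K)\to\infty\text{ as }K\to\infty\}.$$

For $z\in S\cap Q$ we have $\mu_i(t)a_i(z)\le A_t(z)+B\le B$, so $a_i(z)=0$ for all $i\in I$. The multipliers with $i\notin I$ are bounded. Hence there is a constant $L$ such that
$$
\sum_{i\in I}\mu_i(t)a_i(y)\le A_t(y)-A_t(z)+L\|y-z\|\qquad\forall t\ge0,\ y\in Q,\ z\in S\cap Q. \tag{5.3}
$$

The following estimate is the key to the proof.

LEMMA 5.2. (a) *For all $i$ and all $K>0$,*
$$M_i(K)\int_0^Ka_i(x(t))\,dt\le4BK.$$

(b) *For all $i\in I$ and $\theta\in(0,1)$,*
$$\lim_{K\to\infty}\frac{M_i(K)}{K}\int_{\theta K}^Ka_i(x(t))\,dt=0.$$

*Proof.* For $0\le b\le s\le K$ with $b<K$, we average over the two overlapping intervals $[b,s]$ and $[b,K]$:
$$
m(b,s,K):=\frac1{s+K-2b}\Big(\int_b^sx(t)\,dt+\int_b^Kx(t)\,dt\Big)\in Q .
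$$
The same average of the functions $\phi_t$ is $(A_s+A_K-2A_b)/(s+K-2b)$. Lemma 2.1(a), applied to the averaged pair, shows that $m=m(b,s,K)$ satisfies
$$A_s(m)+A_K(m)\le2A_b(m). \tag{5.4}$$
Since $a_i$ is affine and nonnegative on $Q$, we also have
$$a_i(m)\ge\frac1{2K}\int_b^Ka_i(x(t))\,dt. \tag{5.5}$$

(a) Take $b=0$. By (5.2) and (5.4),
$$\mu_i(s)a_i(m)\le(A_s(m)+B)+(A_K(m)+B)\le2B .$$
Combine this with (5.5) and take the supremum over $s\le K$.

(b) Suppose that the expression is at least $4c>0$ along a sequence $K_j\to\infty$. Choose $s_j\le K_j$ with $\mu_i(s_j)\ge M_i(K_j)/2$. Since $i\in I$ and $M_i$ is finite, $s_j\to\infty$.

The point $m(0,s_j,K_j)$ is a convex combination of the means of $x$ over $[0,s_j]$ and $[0,K_j]$. By Lemma 5.1(a) and the convexity of $S$, we may assume that it converges to some $z\in S\cap Q$.

Fix $b\geq0$ and, for large $j$, put $m_j:=m(b,s_j,K_j)$. Since $x$ is bounded, $m_j\to z$ as well. By (5.5), $\mu_i(s_j)a_i(m_j)\ge c$ for large $j$. Add (5.3) for $t=s_j$ and $t=K_j$, both with $y=m_j$, and use (5.4). This gives
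$$
c\le2A_b(m_j)-A_{s_j}(z)-A_{K_j}(z)+2L\|m_j-z\| .
$$
Letting $j\to\infty$ yields $c\le2(A_b(z)-A_\infty(z))$. The point $z$ does not depend on $b$, so letting $b\to\infty$ gives a contradiction. ∎

Next we select stalls at whose starting points the mean estimates hold on all time scales at once. We use the one-sided maximal inequality of Riesz [19]: for integrable $g\ge0$ on $\mathbb R$ and $\alpha>0$,
$$
\Big|\Big\{t:\ \sup_{\tau>0}\frac1\tau\int_t^{t+\tau}g>\alpha\Big\}\Big|\le\frac1\alpha\int_{\mathbb R} g. \tag{5.6}
$$

LEMMA 5.3. *Suppose that $\rho>0$. Then there are a constant $N'$ and sequences $K_j\ge j$, $\eta_j\to0$, and $t_j\in E_j\cap[0,K_j]$ with $t_j\to\infty$ such that, for all $0<\tau\le K_j$,*
$$\int_{t_j}^{t_j+\tau}|\phi_t|_V\,dt\le N'\tau, \tag{5.7}$$
$$M_i(2K_j)\int_{t_j}^{t_j+\tau}a_i(x(t))\,dt\le\eta_j\tau\qquad\forall i\in I. \tag{5.8}$$

*Proof.* Let $\theta:=\rho/5$. Choose $K_j\ge j$ with $|E_j\cap[0,K_j]|\ge4\theta K_j$. Then $|E_j\cap[\theta K_j,K_j]|\ge3\theta K_j$.

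Apply (5.6) to the restriction of $|\phi_t|_V$ to $[0,2K_j]$, with $\alpha=N':=2N/\theta$. By Lemma 5.1(c), the exceptional set has measure at most $\theta K_j$.

Let $g_j(t):=\sum_{i\in I}M_i(2K_j)a_i(x(t))$ on $[\theta K_j,2K_j]$, and $g_j:=0$ elsewhere. By Lemma 5.2(b),
$$\eta_j:=\frac1j+\frac1{\theta K_j}\int_{\mathbb R} g_j\ \longrightarrow\ 0 .$$
Apply (5.6) to $g_j$ with $\alpha=\eta_j$. The exceptional set again has measure at most $\theta K_j$. Any $t_j\in E_j\cap[\theta K_j,K_j]$ outside both exceptional sets has the required properties. ∎

We can now prove the main result.

THEOREM 5.4. *Let $C$ be locally polyhedral. A Fejér trajectory with positive stalling density converges to a point of $S$. Consequently, the stalling density of a Fejér trajectory is $1$ if it converges to a solution and $0$ otherwise.*

*Proof.* Take the sequences of Lemma 5.3. Their properties are preserved on passing to subsequences, because the sets $E_j$ decrease. So we may assume that $x(t_j)\to\bar x\in Q$. By (F3), $f_{t_j}(\bar x)\to0$.

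*Step 1: exit times.* For each integer $r\ge1$, let
$$
\tau_j^r:=\inf\big(\{\tau\in[0,K_j]:\ \|x(t_j+\tau)-\bar x\|>1/r\}\cup\{K_j\}\big).
$$
For fixed $r$ we have $\tau_j^r\ge j$ when $j$ is large, because $t_j\in E_j$. By right-continuity,
$$\tau_j^r<K_j\quad\Longrightarrow\quad\|x(t_j+\tau_j^r)-\bar x\|\ge1/r. \tag{5.9}$$
After a diagonal extraction, the limits
$$c_i^r:=\lim_{j\to\infty}M_i(2K_j)/\tau_j^r\in[0,\infty]$$
exist for all $i$ and $r$. Let $J_r:=\{i:c_i^r>0\}$. Since $\tau_j^r\to\infty$, we have $J_r\subset I$. Since $\tau_j^r$ is nonincreasing in $r$, the sets $J_r$ increase with $r$. Hence there are $r_0$ and $J\subset I$ such that $J_r=J$ for all $r\ge r_0$.

*Step 2: there is $\psi\in\operatorname{span}\{a_i:i\in J\}$ with $(\bar x,\psi)\in\mathcal G$ and $\psi(\bar x)=0$.* Fix $r\ge r_0$. For large $j$, let $(m_j^r,\psi_j^r)\in\mathcal G$ be the mean of $(x(t),\phi_t)$ over $[t_j,t_j+\tau_j^r]$. Then $\|m_j^r-\bar x\|\le1/r$, and $|\psi_j^r|_V\le N'$ by (5.7). By (5.2),
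$$
\psi_j^r=\sum_{i=1}^p\frac{\mu_i(t_j+\tau_j^r)-\mu_i(t_j)}{\tau_j^r}\,a_i .
$$
For $i\notin J$, the coefficient of $a_i$ has absolute value at most $M_i(2K_j)/\tau_j^r$, which tends to zero as $j\to\infty$. For $i\in I$, inequality (5.8) gives $a_i(m_j^r)\le\eta_j/M_i(2K_j)\to0$. Choose $j=j(r)$ so large that all these quantities are at most $1/r$.

Now let $r\to\infty$. Then $m^r_{j(r)}\to\bar x$, so $a_i(\bar x)=0$ for all $i\in I$. The restrictions of $\psi^r_{j(r)}$ to $V$ are bounded, and their distance to the linear space $\operatorname{span}\{a_i|_V:i\in J\}$ tends to zero. A subsequence therefore converges on $V$ to a function $\psi=\sum_{i\in J}\alpha_ia_i$. Passing to the limit in the inequalities that define $\mathcal G$ gives $(\bar x,\psi)\in\mathcal G$. Finally, $\psi(\bar x)=0$ because $J\subset I$.

*Step 3: the trajectory does not exit.* Let $\alpha:=\sum_{i\in J}|\alpha_i|$. By Lemma 2.1(b), for almost every $t$,
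$$\phi_t(\bar x)\le-\psi(x(t))\le\alpha\sum_{i\in J}a_i(x(t)).$$
Hence (F2) gives
$$
f_t(\bar x)\le f_{t_j}(\bar x)+\alpha\sum_{i\in J}\int_{t_j}^ta_i(x(s))\,ds\qquad\forall t\ge t_j. \tag{5.10}
$$
Put $\tau_j:=\tau_j^{r_0}$. For $i\in J$, the ratio $\tau_j/M_i(2K_j)$ is bounded for large $j$. By (5.8) and (5.10),
$$
f_{t_j+\tau_j}(\bar x)\le f_{t_j}(\bar x)+\alpha\,\eta_j\sum_{i\in J}\frac{\tau_j}{M_i(2K_j)}\ \longrightarrow\ 0 .
$$
By (F3), $x(t_j+\tau_j)\to\bar x$. In view of (5.9), $\tau_j=K_j$ for all large $j$.

*Step 4: convergence.* For $i\in J$, the ratio $K_j/M_i(2K_j)$ is now known to be bounded for large $j$. Lemma 5.2(a) gives
$$\int_0^{2K_j}a_i(x(t))\,dt\le\frac{8BK_j}{M_i(2K_j)},$$
so $a_i(x(\cdot))$ is integrable on $[0,\infty)$. Let first $t\to\infty$ and then $j\to\infty$ in (5.10). We obtain $f_t(\bar x)\to0$, and so $x(t)\to\bar x$ by (F3). The means of $x$ have the same limit, so $\bar x\in S$ by Lemma 5.1(a).

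The last assertion of the theorem follows from Lemma 2.5(a). ∎

THEOREM 5.5. *Let $C$ be locally polyhedral, $S\ne\emptyset$, and $\sum\lambda_k=\infty$. For any proximal pair and any inexact proximal sequence $\{x^k\}$, the following are equivalent:*

(a) *$\{x^k\}$ converges to a solution of* (1.1)*;*

(b) *the stalling density of $\{x^k\}$ is $1$;*

(c) *the stalling density of $\{x^k\}$ is positive.*

*They hold whenever $\liminf_k\ell_k/\Lambda_k=0$.*

*Proof.* Lemma 2.5(a) shows that (a) implies (b), and (b) implies (c). If (c) holds, then $\{\tilde x^k\}$ converges to a solution by Propositions 3.2 and 4.1 and Theorem 5.4. So does $\{x^k\}$, since $\tilde x^k-x^k\to0$. The last assertion is Lemma 2.5(b). ∎

This yields conditions on the stepsizes alone. We say that $H$ has *quadratic growth* if, for each bounded subset of $\operatorname{int}C$, there is $\kappa>0$ with $H(x,y)\ge\kappa\|x-y\|^2$ on that subset. This holds for Bregman kernels that are strongly convex on bounded sets, including the entropy.

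COROLLARY 5.6. *Let $C$ be locally polyhedral and let $(d,H)$ be a proximal pair. If $S\neq\emptyset$, then every inexact proximal sequence converges to a solution under either of the following conditions:*

(a) *$\limsup_k\Lambda_k/k>0$;*

(b) *$H$ has quadratic growth and $\sum_k(\Lambda_k/k)^2=\infty$.*

*Suppose further that $n\ge2$, that $d=H=D_h$ for a Bregman kernel with quadratic growth, and that $\{\lambda_k\}$ is nonincreasing. Then all inexact proximal sequences converge to a solution, for every $T$ with $S\ne\emptyset$, if and only if $\sum_k\lambda_k^2=\infty$.*

*Proof.* Each of (a) and (b) implies $\Lambda_k\to\infty$. By Proposition 3.2, $\ell_k/k\to0$, so (a) gives $\liminf\ell_k/\Lambda_k=0$. Under (b), Hardy's inequality and Proposition 3.2 give
$$\sum_k(\ell_k/k)^2\le4\sum_k\|x^k-x^{k-1}\|^2<\infty,$$
and again $\liminf\ell_k/\Lambda_k=0$. In both cases Theorem 5.5 applies. For nonincreasing steps we have $\Lambda_k/k\ge\lambda_k$, so $\sum\lambda_k^2=\infty$ implies (b).

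For necessity we adapt the classical rotation example. Suppose that $\sum\lambda_k^2<\infty$. Let $\Delta\subset\operatorname{int}C$ be a closed disc with center $z$ and radius $R$ in the plane $z+(\mathbb R^2\times\{0\})$. Let $\kappa$ be the growth constant on $\Delta$. Put
$$Wy:=(-y_2,y_1,0,\dots,0),\qquad T:=W(\cdot-z)+N_\Delta .$$
Then $S=\{z\}$. The exact steps (1.2) exist, since each is a variational inequality for a continuous map on the compact convex set $\Delta$.

Choose $x^0\in\Delta$ with $0<D_h(z,x^0)<\kappa R^2$. By (3.2), all iterates lie in the relative interior of $\Delta$, where $N_\Delta$ is orthogonal to the plane. Equality in (P2) therefore gives
$$D_h(z,x^{k-1})=D_h(z,x^k)+D_h(x^k,x^{k-1}).$$
The quantity $\Sigma_k:=D_h(x^k,x^{k-1})+D_h(x^{k-1},x^k)$ satisfies
$$
\Sigma_k=\lambda_k\langle W(x^k-z),x^{k-1}-x^k\rangle\le\lambda_k\sqrt{D_h(z,x^k)/\kappa}\,\sqrt{\Sigma_k/(2\kappa)} .
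$$
Hence $D_h(z,x^{k-1})\le\big(1+\lambda_k^2/(2\kappa^2)\big)D_h(z,x^k)$. It follows that $\inf_kD_h(z,x^k)>0$. By (P3), $x^k\not\to z$. ∎

COROLLARY 5.7. *Let $h$ be a Bregman kernel and $S\ne\emptyset$. A Bregman flow either converges to a solution, or has stalling density zero and satisfies $\liminf_{K\to\infty}\ell(K)/K>0$. In particular, it converges to a solution if and only if*
$$\lim_{t\to\infty}\ \sup_{0\le r\le1}\|x(t+r)-x(t)\|=0 .$$

*Proof.* Combine Lemma 4.2, Proposition 4.3, Theorem 5.4, and Lemma 2.5(b). The displayed condition implies that every $E_j$ contains a half-line. ∎

*Remark* 5.1. Let $h$ be the entropy, let $X$ be the unit simplex, and let $T=F+N_X$ with $F$ monotone and Lipschitz. Then (4.1) is the replicator equation. By Gronwall's inequality, $t\in E_j$ whenever $x(t)$ is close enough to a rest point. So, for an interior orbit that does not converge to a solution, the upper fraction of time spent within distance $\delta$ of the rest points tends to zero with $\delta$. In particular, no interior orbit is attracted to a heteroclinic cycle of rest points, in contrast with the nonmonotone example of May and Leonard [14].

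## 6. A specific implementation.

Theorem 5.4 is useful when the steps are chosen by the algorithm and may vanish at an unknown rate. We illustrate this with the mirror-prox method [15] and a backtracking test of the type used by Dang and Lan [10].

Let $h$ be a Bregman kernel whose gradient is locally Lipschitz on $\operatorname{int}C$. Let $X\subset C$ be a closed convex set that meets $\operatorname{int}C$, and assume that
$$D_h(y,x)\ge\tfrac12\|y-x\|^2\qquad\forall y\in X,\ x\in X\cap\operatorname{int}C. \tag{6.1}$$
For the entropy, (6.1) holds whenever $X\subset[0,1]^n$. Let $F:X\to\mathbb R^n$ be continuous and monotone. Then $T:=F+N_X$ is maximal monotone [21, Theorem 3], and $\hat T=T$.

For $x\in X\cap\operatorname{int}C$, let $P_x(g)$ be the minimizer of $\langle g,\cdot\rangle+D_h(\cdot,x)$ over $X$. It lies in $\operatorname{int}C$ and is characterized by
$$\nabla h(x)-\nabla h(P_x(g))-g\in N_X(P_x(g)). \tag{6.2}$$
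By (6.1) and (6.2), $P_x$ is nonexpansive, and $P_x(0)=x$.

Start from $x^0\in X\cap\operatorname{int}C$. If $x^{k-1}\in S$, stop. Otherwise let $\lambda_k$ be the largest of $1,\frac12,\frac14,\dots$ for which $\tilde x^k:=P_{x^{k-1}}(\lambda_kF(x^{k-1}))$ satisfies
$$\lambda_k^2\|F(\tilde x^k)-F(x^{k-1})\|^2\le D_h(\tilde x^k,x^{k-1}), \tag{6.3}$$
and set $x^k:=P_{x^{k-1}}(\lambda_kF(\tilde x^k))$.

THEOREM 6.1. *Under the assumptions of this section, if $S\neq\emptyset$, then the method is well defined, and it either stops at a solution or converges to one.*

*Proof.* We first record a consequence of (6.2) and the local Lipschitz continuity of $\nabla h$. For $z^j\in X\cap\operatorname{int}C$ and $\alpha_j\in(0,1]$,
$$
z^j\to z\in\operatorname{int}C\quad\text{and}\quad\frac{\|P_{z^j}(\alpha_jF(z^j))-z^j\|}{\alpha_j}\to0\quad\Longrightarrow\quad z\in S. \tag{6.4}
$$
Indeed, dividing (6.2) by $\alpha_j$ and passing to the limit gives $-F(z)\in N_X(z)$.

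Suppose that every trial step $\alpha$ is rejected at a point $x$. By (6.1), the trial points $u_\alpha$ satisfy $\|u_\alpha-x\|/\alpha\le\sqrt2\,\|F(u_\alpha)-F(x)\|$, which tends to zero with $\alpha$. Then $x\in S$ by (6.4). So the method is well defined. Assume from now on that it does not stop.

Put $\delta_k:=D_h(\tilde x^k,x^{k-1})^{1/2}$. By (6.1), (6.3), and nonexpansiveness,
$$\|\tilde x^k-x^{k-1}\|\le\sqrt2\,\delta_k,\qquad\|x^k-\tilde x^k\|\le\delta_k. \tag{6.5}$$
By (6.2), $\nabla h(x^{k-1})-\nabla h(x^k)=\lambda_k(F(\tilde x^k)+n^k)$ for some $n^k\in N_X(x^k)$. Define
$$\phi^k:=\langle F(\tilde x^k),\cdot-\tilde x^k\rangle+\langle n^k,\cdot-x^k\rangle .$$
Monotonicity of $F$ gives $(\tilde x^k,\phi^k)\in\mathcal G$. Equality in (P2) gives, for $y\in C$,
$$
D_h(y,x^k)=D_h(y,x^{k-1})+\lambda_k\phi^k(y)+\lambda_k\langle F(\tilde x^k),\tilde x^k-x^k\rangle-D_h(x^k,x^{k-1}).
$$
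From (6.2) for $\tilde x^k$ we get
$$\lambda_k\langle F(x^{k-1}),\tilde x^k-x^k\rangle\le D_h(x^k,x^{k-1})-D_h(x^k,\tilde x^k)-\delta_k^2,$$
and from (6.1) and (6.3) we get
$$\lambda_k\langle F(\tilde x^k)-F(x^{k-1}),\tilde x^k-x^k\rangle\le\tfrac12\delta_k^2+D_h(x^k,\tilde x^k).$$
Together these yield
$$D_h(y,x^k)\le D_h(y,x^{k-1})+\lambda_k\phi^k(y)-\tfrac12\delta_k^2\qquad\forall y\in C. \tag{6.6}$$
Taking $y\in S$ shows that $\{x^k\}$ is bounded and $\delta_k\to0$.

We claim that $\delta_k/\lambda_k\to0$. Otherwise this ratio is bounded away from zero along a subsequence, and along it $\lambda_k\to0$. For large $k$ in this subsequence, the step $2\lambda_k$ was rejected. Its trial point $u^k$ satisfies $\|u^k-x^{k-1}\|\le2\lambda_k\|F(x^{k-1})\|\to0$. With $g:=\lambda_kF(x^{k-1})$, the minimality of $\tilde x^k$ and of $u^k$ gives
$$
\langle g,\tilde x^k-u^k\rangle\le D_h(u^k,x^{k-1})-\delta_k^2\le2\langle g,\tilde x^k-u^k\rangle .
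$$
So the middle term is nonnegative. Since $2\lambda_k$ was rejected,
$$\delta_k^2\le D_h(u^k,x^{k-1})<4\lambda_k^2\|F(u^k)-F(x^{k-1})\|^2 .$$
As $F$ is uniformly continuous on bounded subsets of $X$, we obtain $\delta_k/\lambda_k\to0$ along the subsequence. This contradiction proves the claim. By (6.5), $\|x^k-x^{k-1}\|/\lambda_k\to0$.

If $\sum\lambda_k=\infty$, it follows that $\ell_k/\Lambda_k\to0$, so the stalling density is $1$ by Lemma 2.5(b). In view of (6.5) and (6.6), convergence to a solution follows from Proposition 4.1, Lemma 4.2, and Theorem 5.4.

If $\sum\lambda_k<\infty$, the sequence has finite length and converges to some $\bar x$. Since $\phi^k(x^0)\le\langle F(x^0),x^0-\tilde x^k\rangle$, inequality (6.6) shows that $D_h(x^0,x^k)$ is bounded. For every $y\in C$,
$$\langle\nabla h(x^k),y-x^0\rangle\le D_h(x^0,x^k)+h(y)-h(x^0).$$
Letting $y$ range over a small ball around $x^0$ shows that $\{\nabla h(x^k)\}$ is bounded. By essential smoothness, $\bar x\in\operatorname{int}C$. Now (6.4), (6.5), and the claim give $\bar x\in S$. ∎

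## 7. Concluding remarks.

On a locally polyhedral set, an interior proximal method with nonsummable steps can fail on a solvable monotone problem only by continuing to move at positive mean speed. Long stalls at boundary points that are not solutions may occur, but they cannot occupy a positive fraction of the time. The distance enters the proof of Theorem 5.4 only through (F2) and (F3), and errors enter only through the convex set $\mathcal G$. In particular, the products $\lambda_k\varepsilon_k$ are never assumed summable.

We leave two questions open. First, we do not know whether $\sum\lambda_k^2=\infty$ suffices for the entropic method when the steps are not monotone; in that case Corollary 5.6 requires $\sum(\Lambda_k/k)^2=\infty$. Second, the example of section 4.3 concerns general Fejér trajectories. It does not decide whether Theorem 5.5 extends to every proximal pair on a set that is not locally polyhedral.
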